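# Ranking with Unknown Weights: An Oracle-Efficient $\sqrt T$ Algorithm for Contextual Semibandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for contextual semibandits, where the learner responds to each context with an ordered list of $L$ out of $K$ items. It observes a feature of each displayed item, and a reward that is a noisy weighted sum of these features. The weights are unknown, the permitted lists are arbitrary, and the $N$ competing policies are accessible only through an optimization oracle. For weights of $\ell_1$ norm at most $B$, the regret after $T$ rounds is $\tilde O(B\sqrt{KT\ln N}+L\sqrt T+BL^{3/2})$, using $\tilde O(\sqrt{KT/\ln N}+L^2)$ oracle calls in total. Both $\sqrt T$ terms are necessary. The earlier oracle-based bounds for this problem either grow as $T^{2/3}$ or are exponential in $L$. For known weights $w^\star$, the regret is $\tilde O(\|w^\star\|_2\sqrt{KT\ln N})$ whatever the permitted lists. These results answer both open questions of Krishnamurthy, Agarwal and Dudík (2016).

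## 1 Introduction

In the contextual semibandit problem, a learner receives a context in each round and displays a *ranking*, an ordered list of $L$ distinct items out of $K$. It then gets two kinds of feedback. For each displayed item it sees a *feature*, such as a click. For the list as a whole it sees a *reward*, such as a measure of user satisfaction. The reward is a noisy weighted sum of the displayed features, with one weight per position. The goal is to earn nearly as much as the best of $N$ policies, with no assumption on how features depend on contexts.

When all weights equal one, exponential weighting achieves regret $O(\sqrt{KLT\ln N})$ in time linear in $N$ (Kale et al., 2010). Krishnamurthy et al. (2016) gave two algorithms that use an optimization oracle instead:

- VCEE needs to know the weights. For unit weights it matches the bound above, up to logarithms, if items can be explored uniformly. When only some rankings are permitted, its bound can degrade to $\tilde O(L\sqrt{KT\ln N})$.
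- EELS learns the weights, but needs every ranking to be permitted. Its regret is $\tilde O((LT)^{2/3}(K\ln N)^{1/3})$ for weights of Euclidean norm $\sqrt L$.

Their paper ends with two questions. With known weights, is regret $\tilde O(\sqrt{KLT\ln N})$ attainable for structured sets of rankings? With unknown weights, can an algorithm that exploits the item-level feedback attain regret of order $\sqrt T$?

The answer to both is yes. Throughout, $\tilde O$ hides factors polylogarithmic in $T$, $K$, $1/\delta$ and one plus the norm bound on the weights. It never hides a power of $\ln N$.

**Theorem 1.** *Let the permitted rankings be arbitrary, and suppose $K\ln N\ge L^2$. For each row below, there is an algorithm that has the stated regret with probability at least $1-\delta$. It makes $\tilde O(1+\sqrt{KT/\ln N})$ oracle calls over all $T$ rounds, plus the stated extra calls.*

| Knowledge of the weights $w^\star$ | Regret, $\tilde O(\cdot)$ | Extra calls, $\tilde O(\cdot)$ |
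|---|---|---|
| $w^\star$ is known | $\lVert w^\star\rVert_2\sqrt{KT\ln N}$ | none |
| $\lVert w^\star\rVert_1\le D$ | $D\sqrt{KT\ln N}+L\sqrt T$ | $L^2$ |
| $\lVert w^\star\rVert_2\le D$ and $w^\star_1\ge\dots\ge w^\star_L\ge0$ | $D\sqrt{KT\ln N}+L\sqrt T$ | $L^2$ |
| $\lVert w^\star\rVert_2\le D$, with any chosen $s\in\{1,\dots,L\}$ | $D\sqrt{(L/s)KT\ln N}+L\sqrt T$ | $5^sL^2$ |

The condition $K\ln N\ge L^2$ only absorbs a lower-order term, and Theorem 2 does without it.

The first row answers the first question. The last row with $s=1$ answers the second, with polynomially many calls and the same knowledge of $w^\star$ as EELS. For large policy classes, the second row and the last row with $s=L$ are minimax optimal up to logarithms, and so is the third row when $D\ge1$ (Theorem 4). One gap remains: over the full Euclidean ball, we reach the optimal dependence on $L$ only with exponentially many calls in $L$.

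**Motivation and related work.** Our starting point is the contextual bandit algorithm of Agarwal et al. (2014), which builds on Dudík et al. (2011). It requires each policy to be estimated with a precision that relaxes as the policy's estimated regret grows. It enforces these requirements by repeatedly asking the oracle for a violating policy, and a potential function limits the number of repetitions. VCEE applies this scheme to items. We apply it twice, once to the items and once to the weights.

Unknown weights can be sidestepped by ignoring the features, at a price. Treating rankings as actions gives regret proportional to $\sqrt{K^LT\ln N}$. Linear bandits with expert advice (Cesa-Bianchi and Kakade, 2011) give $O((1+\|w^\star\|_1)\sqrt{KLT\ln N})$, but enumerate the policies. The slate estimator of Swaminathan et al. (2017) gives an oracle-based algorithm with regret of order $T^{2/3}$.

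Some loss from ignoring the features is unavoidable. With unit weights and $K/L$ separate items for each position, a learner that sees only rewards has regret $\tilde\Omega(L^{3/2}\sqrt{KT})$ for large $T$ (Cohen et al., 2017). The third row of Theorem 1 gives $\tilde O(L\sqrt{KT})$ on the same problem.

Other work addresses different settings. Regression-based methods for large action spaces (Zhu et al., 2022) need a correct reward model. Erez and Koren (2025) study semibandits with sparse rewards and known unit weights. Recent oracle-efficient algorithms for adversarial rewards (Buzaglo and Hazan, 2026; Banihashem and Hajiaghayi, 2026) choose a single action per round.

**Main contributions.** The algorithm has three new components.

1. *An estimator that needs no uniform smoothing.* We damp the importance weights, as in implicit exploration (Kocák et al., 2014), but damp each position in inverse proportion to its weight. One data set then evaluates every policy under every weight vector, with error proportional to that vector's Euclidean norm.
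2. *A second descent procedure for the weights.* Each violating policy is actually played, so errors in the feature estimates never enter the regression. Mhammedi et al. (2023) similarly measure the policies returned by an approximate oracle when building spanners. Our progress measure is the determinant-doubling argument of Abbasi-Yadkori et al. (2011).
3. *Linear tests for the regression error.* The natural variance constraint for the weights is quadratic in the policy, so the oracle cannot check it. We test the bias along a few fixed directions and the noise along a few simulated ones. The use of Gaussian width in place of maximum variance comes from Katz-Samuels et al. (2020) and Wagenmaker et al. (2021).

## 2 Preliminaries

### 2.1 Learning Setting

We use the model of Krishnamurthy et al. (2016). A policy $\pi$ maps a context $x$ to a ranking $\pi(x)=(\pi_1(x),\dots,\pi_L(x))$ of distinct items from $\{1,\dots,K\}$. The class $\Pi$ has $N\ge2$ policies. The permitted rankings at $x$ are $\{\pi(x):\pi\in\Pi\}$. For $y\in\mathbb R^K$ and a ranking $A=(a_1,\dots,a_L)$, write $y(A)=(y(a_1),\dots,y(a_L))$.

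Triples $(x_t,y_t,\xi_t)$ are drawn i.i.d., with features $y_t\in[0,1]^K$ and noise $\xi_t\in[-1,1]$ satisfying $\mathbb E[\xi_t\mid x_t,y_t]=0$. In round $t$ the learner sees $x_t$, chooses a permitted ranking $A_t$, and observes
$$z_t:=y_t(A_t)\qquad\text{and}\qquad r_t:=\langle w^\star,z_t\rangle+\xi_t .$$

Let $\phi(\pi):=\mathbb E[y(\pi(x))]\in[0,1]^L$ and $\mathcal R(\pi):=\langle w^\star,\phi(\pi)\rangle$. Let $\pi_\star$ maximize $\mathcal R$, and put $\operatorname{Reg}(\pi):=\mathcal R(\pi_\star)-\mathcal R(\pi)$. The regret after $T$ rounds is
$$\sum_{t=1}^T\langle w^\star,\;y_t(\pi_\star(x_t))-y_t(A_t)\rangle .$$
The horizon $T$ is known.

We describe prior knowledge of the weights by a finite set $W\subset\mathbb R^L$ of *atoms* and a number $B>0$ such that
$$w^\star\in\operatorname{conv}(W\cup-W),\qquad \|v\|_2\le B\quad\text{for all }v\in W. \tag{1}$$
Thus $\|w^\star\|_2\le B$, and the regret in any one round is at most $B\sqrt L$ in absolute value. For a positive definite matrix $M$, write $\|u\|_M:=\sqrt{u^\top Mu}$.

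### 2.2 Damped Inverse Propensity Scoring

For nonnegative weights $Q$ on $\Pi$, let $Q(a|x):=\sum_\pi Q(\pi)\mathbf 1\{a\in\pi(x)\}$. Suppose that in each of $n$ rounds the learner follows a policy drawn independently from a distribution $\tilde Q$. For a damping level $\theta>0$, define
$$\hat\phi^{\theta}_\ell(\pi):=\frac1n\sum_t\frac{y_t(\pi_\ell(x_t))\,\mathbf 1\{\pi_\ell(x_t)\in A_t\}}{\tilde Q(\pi_\ell(x_t)|x_t)+\theta},$$
where the sum is over those rounds. This uses only observed features.

Given a base level $\mu>0$, let $\Theta:=\{2^j\mu: j=0,1,\dots;\ 2^j\le\sqrt L\}$. For $u\in\mathbb R^L$, let $\theta_\ell(u)$ be the largest $\theta\in\Theta$ with $\theta|u_\ell|\le\mu\|u\|_2$. The choice $\theta=\mu$ always qualifies. Our estimate of $\langle u,\phi(\pi)\rangle$ is
$$F(u,\pi):=\sum_{\ell=1}^Lu_\ell\,\hat\phi_\ell^{\theta_\ell(u)}(\pi). \tag{2}$$

### 2.3 Optimization Oracle

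**Definition 1.** A function on $\Pi$ is *additive* if it is given in the form
$$\pi\mapsto c_0+\sum_i\sum_{\ell=1}^L c_{i,\ell}(\pi_\ell(x_i))$$
for finitely many contexts $x_i$ and vectors $c_{i,\ell}\in\mathbb R^K$. The *oracle* returns a policy that maximizes a given additive function.

This is equivalent to the oracle of Krishnamurthy et al. (2016). Linear combinations of additive functions are additive, and $F(u,\cdot)$ is additive for each fixed $u$.

## 3 Algorithm and Main Results

The algorithm works in epochs. Each epoch has an *item phase*, which estimates $\phi$, and a *weight phase*, which estimates $w^\star$. Both aim to evaluate each policy $\pi$ to within a small fraction of a tolerance $\Delta_m(\pi)$. This tolerance is a target accuracy $\varepsilon_m$ plus the estimated regret of $\pi$.

The parameters are
$$d:=\lceil\ln(16TL^2N/\delta)\rceil,\quad p:=\lceil2\ln(20T/\delta)\rceil,\quad \beta:=14\sqrt{p(L+p)},\quad\lambda:=\beta^2/B^2,$$
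$$n_m:=2^{m-1}d,\qquad\mu_m:=\sqrt{\frac d{Kn_m}},\qquad\varepsilon_m:=4800\,BK\mu_m+\frac L{\sqrt{n_m}} .$$

> **Algorithm 1** (stops as soon as $T$ rounds have been played)
>
> Follow an arbitrary policy for $d$ rounds, and set $\widehat{\mathcal R}_0\equiv0$. For $m=1,2,\dots$:
>
> 1. Let $\hat\pi$ maximize $\widehat{\mathcal R}_{m-1}$. Define $\widehat{\operatorname{Reg}}_{m-1}(\pi):=\widehat{\mathcal R}_{m-1}(\hat\pi)-\widehat{\mathcal R}_{m-1}(\pi)$ and $\Delta_m(\pi):=\varepsilon_m+\widehat{\operatorname{Reg}}_{m-1}(\pi)$.
> 2. Compute a solution $Q$ of (OP) by Algorithm 2. Put the missing mass on $\hat\pi$ to get a distribution $\tilde Q$.
> 3. *Item phase.* For $n_m$ rounds, follow a fresh draw from $\tilde Q$. Let $F_m$ be the estimator (2) on these rounds, with base level $\mu_m$.
> 4. *Weight phase.* Run Algorithm 3 to get $\hat w_m$.
> 5. Set $\widehat{\mathcal R}_m:=F_m(\hat w_m,\cdot)$.

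If $w^\star$ is known, we take $B=\|w^\star\|_2$, replace Step 4 by $\hat w_m:=w^\star$, and drop the term $L/\sqrt{n_m}$ from $\varepsilon_m$.

At least $d+\sum_{j<m}n_j=n_m$ rounds precede epoch $m$. Let $\widehat{\mathbb E}_x$ denote the average over the contexts $x_1,\dots,x_{n_m}$. We omit the index $m$ when the epoch is fixed.

> **Optimization Problem (OP).** Define
> $$b_\pi:=\frac{\widehat{\operatorname{Reg}}_{m-1}(\pi)}{400B\mu},\qquad \widehat V_\ell(Q,\pi):=\widehat{\mathbb E}_x\frac1{Q(\pi_\ell(x)|x)+\mu},\qquad\widehat V:=\sum_{\ell=1}^L\widehat V_\ell .$$
> Find nonnegative weights $Q$ on $\Pi$ such that
> $$\sum_\pi Q(\pi)(2K+b_\pi)\le2K, \tag{3}$$
> $$\widehat V(Q,\pi)\le2K+b_\pi\quad\text{for all }\pi\in\Pi. \tag{4}$$

Constraint (3) forces both $\sum_\pi Q(\pi)\le1$ and small estimated regret. Constraint (4) controls the bias and the variance of $F$. The number $\mu$ appears only in computations. The learner always follows some policy in $\Pi$, so its rankings are always permitted.

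**Theorem 2.** *Under (1), with probability at least $1-\delta$, the regret of Algorithm 1 is*
$$O\Big(B\sqrt{KT\ln(TLN/\delta)}\Big)+\tilde O\big(L\sqrt T+BL^{3/2}\big).$$
*When $w^\star$ is known, the second term is absent.*

### 3.1 Solving (OP) via Coordinate Descent

We use the procedure of Agarwal et al. (2014), with a fixed step size.

> **Algorithm 2**
>
> Start from $Q=0$ and repeat:
>
> 1. If $Z:=\sum_\pi Q(\pi)(2K+b_\pi)$ exceeds $2K$, multiply $Q$ by $2K/Z$.
> 2. If some $\pi$ violates (4), add $\mu/2$ to $Q(\pi)$. Otherwise return $Q$.

### 3.2 Learning the Weights

The weight phase fits a ridge regression on its own rounds. With $M=\lambda I+\sum_tz_tz_t^\top$ and $\hat w=M^{-1}\sum_tr_tz_t$, we have
$$\hat w-w^\star=-\lambda M^{-1}w^\star+\eta,\qquad\eta:=\sum_t\xi_tM^{-1}z_t. \tag{5}$$
By (1), the bias is a convex combination of the vectors $\pm\lambda M^{-1}v$ with $v\in W$. The noise $\eta$ is dominated by a Gaussian with covariance $M^{-1}$, which the learner can simulate. We call these test vectors *probes*. If a probe changes the value of some policy by too much, the algorithm plays that policy.

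> **Algorithm 3**
>
> Start from $M=\lambda I$ and repeat:
>
> 1. *Test.* Form the probes $\lambda M^{-1}v$ for $v\in W$. Also form $2p$ probes $7\sqrt p\,M^{-1/2}\gamma$, each with a fresh standard Gaussian $\gamma\in\mathbb R^L$. Look for a probe $u$ and a policy $\pi$ with
> $$|F(u,\pi)|>0.02\,\Delta(\pi). \tag{6}$$
> If there is no such pair, return $\hat w=M^{-1}\sum_tr_tz_t$, summing over the rounds of this weight phase.
> 2. *Run.* Otherwise follow $\pi$ until the sum of $\langle u,z_t\rangle^2$ over this run reaches $\|u\|_M^2$. Then add the run's $\sum_tz_tz_t^\top$ to $M$.

The rewards of this phase are used only in the returned vector. They affect neither the rankings played nor the length of the phase.

**Theorem 3.** *Algorithm 2 returns a solution of (OP) after at most $4\ln(1+1/\mu)/\mu$ additions. Algorithm 3 performs at most $J:=1+L\log_2(1+T/\lambda)$ tests in each epoch.*

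Since $\lambda\ge1/B^2$, we have $J=\tilde O(L)$.

### 3.3 Using an Optimization Oracle

**Lemma 1.** *Algorithm 1 can be implemented with $\tilde O(1+\sqrt{KT/\ln N}+L|W|)$ oracle calls. The last term is absent when $w^\star$ is known.*

*Proof.* The functions $\widehat{\mathcal R}_{m-1}$, $b_\pi$, $\Delta$, $\widehat V(Q,\cdot)$ and $F(u,\cdot)$ are all additive. One call finds $\hat\pi$. One call, maximizing $\widehat V(Q,\pi)-b_\pi$, checks (4). Two calls, maximizing $\pm F(u,\pi)-0.02\Delta(\pi)$, check (6) for a given probe.

By Theorem 3, epoch $m$ therefore uses at most
$$2+4\ln(1+1/\mu_m)/\mu_m+2J(|W|+2p)$$
calls. Every epoch that starts has $n_m\le T$. So there are at most $1+\log_2T$ epochs, and $1/\mu_m\le\sqrt{KT/d}$ in each. ∎

The support of $Q$ consists of policies returned by the oracle. The remaining work is thus polynomial in $T$, $K$, $|W|$ and $\ln(1/\delta)$, counting a policy evaluation as one step.

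### 3.4 Choosing the Atoms

*Proof of Theorem 1.* The regret never exceeds $B\sqrt L\,T$, and
$$\min\{B\sqrt L\,T,\;BL^{3/2}\}\le BL\sqrt T\le B\sqrt{KT\ln N}.$$
So the term $BL^{3/2}$ in Theorem 2 is absorbed. The first row is immediate from Theorem 2 and Lemma 1. For the other rows it remains to choose $W$.

*The $\ell_1$ ball.* Take $W=\{De_1,\dots,De_L\}$ and $B=D$.

*Decreasing weights.* Let $v_j:=(e_1+\dots+e_j)/\sqrt j$ and $w^\star_{L+1}:=0$. Then $w^\star=\sum_j\sqrt j\,(w_j^\star-w_{j+1}^\star)v_j$. The coefficients are nonnegative, and their sum is
$$\sum_jw^\star_j\big(\sqrt j-\sqrt{j-1}\big)\le\sum_j\frac{w_j^\star}{\sqrt j}\le D\sqrt{1+\ln L}.$$
Take $B=D\sqrt{1+\ln L}$ and $W=\{Bv_1,\dots,Bv_L\}$.

*The Euclidean ball.* Split the positions into $k=\lceil L/s\rceil$ blocks of size at most $s$. The unit sphere of each block has a $1/2$-net with at most $5^s$ points, and the convex hull of this net contains the block's ball of radius $1/2$. The Euclidean norms of the blocks of $w^\star$ sum to at most $D\sqrt k$. Take $B=2D\sqrt k$, and let $W$ be the union of the nets, scaled by $B$. ∎

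### 3.5 A Lower Bound on the Regret

**Theorem 4.** *Let $K\ge2L$. In each case below there is a class of at most $N$ policies on which every algorithm, efficient or not, has the stated expected regret for some instance.*

1. *If $N\ge K$ and $T\ge2K\ln N$, the regret is $\Omega(D\sqrt{KT\ln N/\ln K})$, even when $w^\star=De_1$ is known.*
2. *If $N\ge2^L$ and $T\ge L^2/D^2$, the regret is at least $L\sqrt T/28$ for some $w^\star$ with $\|w^\star\|_1\le D$.*

The proof, in Appendix C, uses standard constructions. If $D\ge1$ and $K\ln N\ge L^2$, then $L\sqrt T\le D\sqrt{KT\ln N}$. In that regime, not knowing the weights changes the minimax regret by at most logarithmic factors.

## 4 Regret Analysis

We first state what each phase achieves. The two lemmas are proved in Appendices A and B.

**Lemma 2.** *With probability at least $1-\delta/4$, after every completed item phase,*
$$|F(u,\pi)-\langle u,\phi(\pi)\rangle|\le0.01\,\frac{\|u\|_2}B\,\Delta(\pi)\qquad\text{for all }u\in\mathbb R^L,\ \pi\in\Pi .$$

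**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the conclusion of Lemma 2 holds, and every weight phase has the following properties.*

*(a) If it returns $\hat w$, then $\|\hat w\|_2\le2B$ and $|\langle\hat w-w^\star,\phi(\pi)\rangle|\le0.06\,\Delta(\pi)$ for all $\pi$.*

*(b) A run that follows $\pi$ lasts $O\big(p\beta^2/\Delta(\pi)^2+pB\sqrt L/\Delta(\pi)\big)$ rounds.*

When $w^\star$ is known, (a) is trivial and there are no runs.

These lemmas measure errors against estimated regret. As in Agarwal et al. (2014), an induction over epochs relates this to true regret.

**Lemma 4.** *On $\mathcal E$, for every epoch $m$ that starts and every $\pi$,*
$$\tfrac12\big(\operatorname{Reg}(\pi)+\varepsilon_m\big)\le\Delta_m(\pi)\le\tfrac32\big(\operatorname{Reg}(\pi)+\varepsilon_m\big). \tag{7}$$

*Proof.* The claim is equivalent to
$$|\widehat{\operatorname{Reg}}_{m-1}(\pi)-\operatorname{Reg}(\pi)|\le\tfrac12(\operatorname{Reg}(\pi)+\varepsilon_m).$$
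For $m=1$ it holds because $\widehat{\operatorname{Reg}}_0\equiv0$ and $\operatorname{Reg}(\pi)\le B\sqrt L\le\varepsilon_1$.

Assume (7) for a completed epoch $m$. Lemma 2 with $u=\hat w_m$, together with Lemma 3(a), gives
$$|\widehat{\mathcal R}_m(\pi)-\mathcal R(\pi)|\le(0.02+0.06)\Delta_m(\pi)\le0.12\big(\operatorname{Reg}(\pi)+\varepsilon_m\big).$$
Hence $\widehat{\mathcal R}_m(\pi)\le\mathcal R(\pi_\star)+0.12\varepsilon_m$ for every $\pi$, while $\widehat{\mathcal R}_m(\pi_\star)\ge\mathcal R(\pi_\star)-0.12\varepsilon_m$. So the maximum of $\widehat{\mathcal R}_m$ is within $0.12\varepsilon_m$ of $\mathcal R(\pi_\star)$, and
$$|\widehat{\operatorname{Reg}}_m(\pi)-\operatorname{Reg}(\pi)|\le0.12\operatorname{Reg}(\pi)+0.24\,\varepsilon_m .$$
Since $\varepsilon_m=\sqrt2\,\varepsilon_{m+1}$ and $0.24\sqrt2<1/2$, the claim holds for $m+1$. ∎

*Proof of Theorem 2.* Consider the sum over rounds of the conditional expected regret, given the past and the probes drawn so far. By Azuma's inequality, with probability at least $1-\delta/2$ the regret exceeds this sum by at most
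$$2B\sqrt{2LT\ln(2/\delta)}=O(B\sqrt{KTd}).$$
We bound the sum on $\mathcal E$.

The initial rounds contribute at most $B\sqrt L\min\{T,d\}\le B\sqrt{KTd}$.

In the item phase of epoch $m$, the added mass is on $\hat\pi$, whose estimated regret is zero. Constraint (3) therefore gives
$$\sum_\pi\tilde Q(\pi)\widehat{\operatorname{Reg}}_{m-1}(\pi)\le800BK\mu_m\le\varepsilon_m/6 .$$
By (7), $\operatorname{Reg}(\pi)\le\varepsilon_m+2\widehat{\operatorname{Reg}}_{m-1}(\pi)$, so each round contributes at most $2\varepsilon_m$. The $n_m$ double and are at most $T$, so all item phases together contribute
$$\sum_m2n_m\varepsilon_m=O(B\sqrt{KTd}+L\sqrt T).$$
For known weights the term $L\sqrt T$ is absent, and the proof is complete.

A run that follows $\pi$ contributes $\operatorname{Reg}(\pi)\le2\Delta_m(\pi)$ per round. Also $\Delta_m(\pi)\ge L/\sqrt{n_m}$ and $\beta^2=\tilde O(L)$. By Lemma 3(b), the whole run contributes
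$$O\big(p\beta^2/\Delta_m(\pi)+pB\sqrt L\big)=\tilde O\big(\sqrt{n_m}+B\sqrt L\big).$$
Each epoch has at most $J=\tilde O(L)$ runs. Summing over epochs gives $\tilde O(L\sqrt T+BL^{3/2})$. ∎

## 5 Analysis of the Optimization Algorithms

We prove Theorem 3 with one potential function for each procedure. For Algorithm 2 we use an item-level form of the potential of Agarwal et al. (2014):
$$\Phi(Q):=-\widehat{\mathbb E}_x\sum_{a=1}^K\ln\big(Q(a|x)+\mu\big)+\frac12\sum_\pi Q(\pi)(2K+b_\pi).$$

**Lemma 5.** *Rescaling does not increase $\Phi$, and each addition decreases it by at least $K\mu/4$.*

*Proof.* For $c\in[2K/Z,1]$,
$$\frac{\partial}{\partial c}\Phi(cQ)=-\widehat{\mathbb E}_x\sum_a\frac{Q(a|x)}{cQ(a|x)+\mu}+\frac Z2\ge-\frac Kc+\frac Z2\ge0 .$$
This proves the first claim.

Now suppose $\pi$ violates (4). The items in $\pi(x)$ are distinct, so adding $\mu/2$ to $Q(\pi)$ decreases $\Phi$ by
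$$\widehat{\mathbb E}_x\sum_\ell\ln\Big(1+\frac{\mu/2}{Q(\pi_\ell(x)|x)+\mu}\Big)-\frac\mu4(2K+b_\pi).$$
Since $\ln(1+h)\ge3h/4$ on $[0,1/2]$, this is at least
$$\frac{3\mu}8\widehat V(Q,\pi)-\frac\mu4(2K+b_\pi)\ge\frac\mu8(2K+b_\pi)\ge\frac{K\mu}4.\qquad∎$$

For Algorithm 3 the potential is $\det M$.

**Lemma 6.** *Each completed run at least doubles $\det M$.*

*Proof.* By (6), $u\ne0$. The new matrix $M'$ satisfies $M'\succeq M$ and $u^\top M'u\ge2u^\top Mu$. So all eigenvalues of $M^{-1/2}M'M^{-1/2}$ are at least $1$, and one is at least $2$. ∎

*Proof of Theorem 3.* Constraint (3) holds after Step 1 of Algorithm 2, and (4) holds when it returns. After Step 1 the total weight is at most one, so $\Phi\ge-K\ln(1+\mu)$. Initially $\Phi=-K\ln\mu$. Lemma 5 now bounds the number of additions by $4\ln(1+1/\mu)/\mu$.

In Algorithm 3, $\det M$ starts at $\lambda^L$. The trace of $M$ never exceeds $L(\lambda+T)$, so $\det M\le(\lambda+T)^L$. By Lemma 6, at most $J-1$ runs are completed. Every test except the first follows a completed run. ∎

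## 6 Conclusions

Contextual semibandits admit oracle-efficient $\sqrt T$ regret without knowledge of the weights and without any ability to explore uniformly. With $\tilde O(\sqrt{KT/\ln N}+L^2)$ calls, the regret is optimal up to logarithms for $\ell_1$-bounded weights and for decreasing position weights, in the regimes of Section 3.5.

For arbitrary weights in a Euclidean ball, our polynomial-time bound is up to a factor $\sqrt L$ above the minimax rate. We do not know whether this factor can be removed with polynomially many calls. We have not tuned the constants or evaluated the algorithm experimentally.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.
- A. Agarwal, M. Dudík, S. Kale, J. Langford and R. E. Schapire. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. E. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.
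- K. Banihashem and M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
- N. Cesa-Bianchi and S. Kakade. An optimal algorithm for linear bandits. arXiv:1110.4322, 2011.
- A. Cohen, T. Hazan and T. Koren. Tight bounds for bandit combinatorial optimization. *COLT*, 2017.
- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin and T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011.
- L. Erez and T. Koren. From contextual combinatorial semi-bandits to bandit list classification: Improved sample complexity with sparse rewards. Preprint, 2025.
- S. Kale, L. Reyzin and R. E. Schapire. Non-stochastic bandit slate problems. *NIPS*, 2010.
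- J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020.
- T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*, 2014.
- A. Krishnamurthy, A. Agarwal and M. Dudík. Contextual semibandits via supervised learning oracles. *NIPS*, 2016. arXiv:1502.05890.
- Z. Mhammedi, A. Block, D. J. Foster and A. Rakhlin. Efficient model-free exploration in low-rank MDPs. *NeurIPS*, 2023.
- G. Neu and G. Bartók. An efficient algorithm for learning with semi-bandit feedback. *ALT*, 2013.
- A. Swaminathan, A. Krishnamurthy, A. Agarwal, M. Dudík, J. Langford, D. Jose and I. Zitouni. Off-policy evaluation for slate recommendation. *NIPS*, 2017.
- A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.
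- Y. Zhu, D. J. Foster, J. Langford and P. Mineiro. Contextual bandits with large action spaces: Made practical. *ICML*, 2022.

## Appendix A: Deviation Inequalities

### A.1 Standard Inequalities

We use three standard facts (see Boucheron et al., 2013).

- **Chernoff.** If $\hat q$ is the average of $n$ i.i.d. Bernoulli($q$) variables, then with probability at least $1-e^{-h}$ we have $\hat q\ge q-\sqrt{2qh/n}$. This implies $q\le2\hat q+2h/n$.
- **Bernstein.** The average of $n$ i.i.d. variables in $[0,c]$ with variance at most $v$ is within $\sqrt{2vh/n}+2ch/(3n)$ of its mean, with probability at least $1-2e^{-h}$.
- **Gaussian concentration.** If $f$ is $\sigma$-Lipschitz and $\gamma$ is a standard Gaussian vector, then $\mathbb E\,e^{h(f(\gamma)-\mathbb Ef(\gamma))}\le e^{h^2\sigma^2/2}$ for all real $h$. In particular, $\operatorname{Var}f(\gamma)\le\sigma^2$.

### A.2 Variance Bounds

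Define
$$\rho^\theta_\ell(Q,\pi):=\mathbb E_x\frac\theta{Q(\pi_\ell(x)|x)+\theta}.$$
We need to compare this with its empirical version, uniformly over $Q$. Following Dudík et al. (2011), we replace $Q$ by a short random list of policies. Giving the list a geometric length, in the spirit of Neu and Bartók (2013), makes the replacement exact in expectation.

**Lemma 7.** *Fix $m$. With probability at least $1-2LNe^{-d}$, for all $Q\ge0$ of total weight at most one, all $\pi$ and $\ell$, and all $\theta\in[\mu,1]$,*
$$\rho_\ell^\theta(Q,\pi)\le2\theta\widehat V_\ell(Q,\pi)+\frac{4d}{\theta n}.$$

*Proof.* For $\pi$, $\ell$ and a list $S$ of $j\ge0$ policies, let $I_S(x)$ indicate that no policy in $S$ displays the item $\pi_\ell(x)$ at $x$. Chernoff's inequality gives
$$\mathbb E_xI_S\le2\,\widehat{\mathbb E}_xI_S+\frac{2(j+1)d}n \tag{8}$$
except with probability $e^{-(j+1)d}$. The total failure probability over all $\pi$, $\ell$ and $S$ is at most
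$$\sum_{j\ge0}L(Ne^{-d})^{j+1}\le2LNe^{-d}.$$

Assume (8) always holds, and fix $Q$ and $\theta$. Draw an integer $k\ge0$ with $\Pr[k=j]=\theta(1+\theta)^{-j-1}$. Then
$$\mathbb Ek=\frac1\theta,\qquad\mathbb E(1-q)^k=\frac\theta{q+\theta}\quad\text{for }q\in[0,1].$$
Form $S$ from $k$ independent draws from $Q$, where a draw yields nothing with probability $1-\sum_{\pi'} Q(\pi')$. For each $x$, the expectation of $I_S(x)$ is $\theta/(Q(\pi_\ell(x)|x)+\theta)$. Averaging (8) over $S$ gives
$$\rho^\theta_\ell(Q,\pi)\le2\,\widehat{\mathbb E}_x\frac\theta{Q(\pi_\ell(x)|x)+\theta}+\frac{2(1+1/\theta)d}n .$$
The lemma follows from $\mu\le\theta\le1$. ∎

### A.3 Proof of Lemma 2

Fix an epoch and condition on the history before its item phase. Every $\theta\in\Theta$ satisfies $\mu\le\theta\le\sqrt{Ld/(Kn)}\le1$.

Fix $\pi$, $\ell$ and $\theta\in\Theta$, and write $\rho=\rho_\ell^\theta(Q,\pi)$ and $a=\pi_\ell(x)$. The summands of $\hat\phi^\theta_\ell(\pi)$ are i.i.d. in $[0,1/\theta]$, with mean
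$$\phi_\ell(\pi)-\mathbb E\frac{\theta\,y(a)}{\tilde Q(a|x)+\theta}.$$
Since $\tilde Q\ge Q$, the bias is at most $\rho$, and the second moment is at most
$$\mathbb E\frac{\tilde Q(a|x)}{(\tilde Q(a|x)+\theta)^2}\le\frac\rho\theta .$$
By Bernstein's inequality, except with probability $2e^{-d}$,
$$|\hat\phi^\theta_\ell(\pi)-\phi_\ell(\pi)|\le\rho+\sqrt{\frac{2\rho d}{\theta n}}+\frac{2d}{3\theta n}\le2\rho+\frac{2d}{\theta n}.$$

There are at most $T$ epochs, and $|\Theta|\le L$. So this bound and Lemma 7 hold in all cases except with probability $4TL^2Ne^{-d}\le\delta/4$. Together they give
$$|\hat\phi^\theta_\ell(\pi)-\phi_\ell(\pi)|\le4\theta\widehat V_\ell(Q,\pi)+\frac{10d}{\theta n}. \tag{9}$$

The lemma is trivial for $u=0$. Take any $u\ne0$ and write $\theta_\ell=\theta_\ell(u)$. By definition, $\theta_\ell|u_\ell|\le\mu\|u\|_2$. By maximality, either $2\theta_\ell|u_\ell|>\mu\|u\|_2$ or $2\theta_\ell>\mu\sqrt L$. Hence
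$$\sum_\ell\frac{|u_\ell|}{\theta_\ell}\le\frac2\mu\sum_\ell\Big(\frac{u_\ell^2}{\|u\|_2}+\frac{|u_\ell|}{\sqrt L}\Big)\le\frac{4\|u\|_2}\mu .$$
Multiply (9) by $|u_\ell|$ and sum over $\ell$. Using $d/(\mu n)=K\mu$ and then (4),
$$|F(u,\pi)-\langle u,\phi(\pi)\rangle|\le\|u\|_2\,\mu\big(4\widehat V(Q,\pi)+40K\big)\le\|u\|_2\,\mu\,(48K+4b_\pi).$$
Finally, $48K\mu\le\varepsilon_m/(100B)$ and $4\mu b_\pi=\widehat{\operatorname{Reg}}_{m-1}(\pi)/(100B)$. ∎

## Appendix B: Details of the Weight Phase

### B.1 Comparing True and Simulated Noise

**Lemma 8.** *Let $g_1,\dots,g_k\in\mathbb R^L$ be fixed, with $\sum_ig_ig_i^\top\preceq M^{-1}$. Let $\eta=\sum_i\xi_ig_i$, where the $\xi_i\in[-1,1]$ are independent with mean zero. Suppose a seminorm $\|\cdot\|$ and a number $\tau$ satisfy $\Pr[\|M^{-1/2}\gamma\|\le\tau]\ge1/2$ for a standard Gaussian $\gamma$. Then $\|\eta\|\le7\sqrt p\,\tau$ with probability at least $1-e^{-p}$.*

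*Proof.* Let $c:=1/\mathbb E|\gamma_1|<1.3$. We claim that for every nonnegative convex function $G$,
$$\mathbb E\,G(\eta)\le\mathbb E\,G(cM^{-1/2}\gamma). \tag{10}$$
Each of the following steps preserves the conditional mean, so by Jensen's inequality it can only increase the expectation of $G$.

1. Replace $\xi_i$ by a sign that equals $\pm1$ with probability $(1\pm\xi_i)/2$. These signs are independent and uniform.
2. Multiply each sign by $c$ times the absolute value of an independent standard normal. The sum is now Gaussian with covariance $c^2\sum_ig_ig_i^\top$.
3. Add an independent centered Gaussian to raise the covariance to $c^2M^{-1}$.

This proves (10).

Let $f(\gamma):=\|M^{-1/2}\gamma\|$. As a seminorm, $f$ has the form $f(\gamma)=\max_{v\in C}|\langle v,\gamma\rangle|$ for a compact set $C$. Let $\sigma$ be the largest Euclidean norm in $C$. Then $f$ is $\sigma$-Lipschitz, and it dominates the absolute value of a centered normal variable with variance $\sigma^2$.

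The standard normal density is below $0.4$, so the hypothesis forces $\sigma\le1.6\tau$. A median is within one standard deviation of the mean, so $\mathbb Ef\le\tau+\sigma\le2.6\tau$.

By (10) and Gaussian concentration, $\mathbb E\,e^{h\|\eta\|/c}\le e^{h\mathbb Ef+h^2\sigma^2/2}$ for all $h\ge0$. Markov's inequality then gives, with probability at least $1-e^{-p}$,
$$\|\eta\|\le c\big(\mathbb Ef+\sigma\sqrt{2p}\big)\le1.3\big(2.6+1.6\sqrt{2p}\big)\tau\le7\sqrt p\,\tau.\qquad∎$$

### B.2 The Length of a Run

**Lemma 9.** *Let $\zeta_1,\zeta_2,\dots$ be i.i.d., with $|\zeta_i|\le c$ and $|\mathbb E\zeta_i|\ge h>0$. With probability at least $1-e^{-p}$, the partial sums of $\zeta_i^2$ reach $\beta^2$ within $5p\,(4\beta^2/h^2+2c/h)$ terms.*

*Proof.* Let $X_i:=\min\{\zeta_i^2/\beta^2,1\}$ and $q:=\mathbb EX_i$. Splitting on whether $|\zeta_i|\le\beta$ gives
$$h\le\mathbb E|\zeta_i|\le\beta\sqrt q+cq .$$
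One of the two terms on the right is at least $h/2$, so $1/q\le4\beta^2/h^2+2c/h$.

Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\Pr\Big[\sum_{i\le k}\zeta_i^2<\beta^2\Big]\le\Pr\Big[\sum_{i\le k}X_i<1\Big]\le e\,\big(\mathbb Ee^{-X_1}\big)^k\le e^{1-kq/2}.$$
Take $k=\lceil4p/q\rceil\le5p/q$. ∎

### B.3 Proof of Lemma 3

In a fixed epoch, define the seminorm
$$\|u\|_\Delta:=\max_\pi\frac{|\langle u,\phi(\pi)\rangle|}{\Delta(\pi)} .$$
It is unknown to the learner, but it is determined before the weight phase begins. Call $M$ *adequate* if
$$\Pr_\gamma\big[\|7\sqrt p\,M^{-1/2}\gamma\|_\Delta\le0.03\big]\ge1/2 .$$

Each test is preceded by at least one new round, so there are at most $T$ tests over all epochs. We exclude four kinds of failure.

1. *A Gaussian probe has $\|u\|_M>\beta$.* Here $\|u\|_M=7\sqrt p\,\|\gamma\|_2$, and $\|\gamma\|_2\le\sqrt L+\sqrt{2p}\le2\sqrt{L+p}$ except with probability $e^{-p}$. This failure has probability at most $2pe^{-p}$ per test.

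2. *$M$ is not adequate, yet all $2p$ Gaussian probes have $\|u\|_\Delta\le0.03$.* The probes are fresh, so this has probability at most $4^{-p}\le e^{-p}$ per test.

3. *A run starts with $\|u\|_M\le\beta$ and $|\langle u,\phi(\pi)\rangle|\ge0.01\Delta(\pi)$, but outlasts the bound of Lemma 9.* We apply that lemma with $\zeta_t=\langle u,z_t\rangle$, $h=0.01\Delta(\pi)$ and $c=B\sqrt L$. This value of $c$ is valid because $\|u\|_2\le\|u\|_M/\sqrt\lambda\le B$. The failure has probability at most $e^{-p}$ per run.

4. *A phase ends with $\|\eta\|_M>\beta$, or with $M$ adequate and $\|\eta\|_\Delta>0.03$.* Condition on the history before the phase, on all later contexts and features, and on the phase's Gaussian draws. This fixes the rounds of the phase, the vectors $z_t$, and the final $M$. The noises $\xi_t$ of those rounds remain independent with mean zero. Apply Lemma 8 with $g_t=M^{-1}z_t$, noting that $\sum_tg_tg_t^\top=M^{-1}(M-\lambda I)M^{-1}\preceq M^{-1}$. For $\|\cdot\|_M$ take $\tau=\sqrt{2L}$, which is valid by Markov's inequality. For $\|\cdot\|_\Delta$ take $\tau=0.03/(7\sqrt p)$. The failure has probability at most $2e^{-p}$ per phase.

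The total failure probability is at most $T(2p+4)e^{-p}\le5Te^{-p/2}\le\delta/4$. Let $\mathcal E$ be the event that no such failure occurs and the conclusion of Lemma 2 holds. Then $\Pr[\mathcal E]\ge1-\delta/2$. We argue on $\mathcal E$ from now on.

A probe built from an atom $v$ has $\|\lambda M^{-1}v\|_M^2=\lambda^2v^\top M^{-1}v\le\lambda B^2=\beta^2$. So every probe has $\|u\|_M\le\beta$, and hence $\|u\|_2\le B$. By Lemma 2, $F(u,\pi)$ is within $0.01\Delta(\pi)$ of $\langle u,\phi(\pi)\rangle$ for every probe and every policy.

If a test starts a run, then (6) gives $|\langle u,\phi(\pi)\rangle|>0.01\Delta(\pi)$. Part (b) follows because failure 3 does not occur.

If a test ends the phase, then every probe has $\|u\|_\Delta\le0.03$. By (1) and convexity, $\|\lambda M^{-1}w^\star\|_\Delta\le0.03$. Since failure 2 does not occur, $M$ is adequate. Since failure 4 does not occur, $\|\eta\|_\Delta\le0.03$ and $\|\eta\|_2\le\beta/\sqrt\lambda=B$. Equation (5) now gives
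$$\|\hat w-w^\star\|_\Delta\le0.06,\qquad\|\hat w\|_2\le\|(I-\lambda M^{-1})w^\star\|_2+\|\eta\|_2\le2B,$$
where the last step uses $0\preceq I-\lambda M^{-1}\preceq I$. This is part (a). ∎

## Appendix C: Proof of Theorem 4

**Part 1.** We use the lower bound of Agarwal et al. (2012). For $k\ge2$ actions, $N\ge k$ and $T\ge k\ln N/\ln k$, there is a class of at most $N$ policies on which every contextual bandit algorithm has expected regret $\Omega(\sqrt{kT\ln N/\ln k})$, for some i.i.d. distribution with rewards in $[0,1]$.

Take $k=K-L+1\ge\max\{2,K/2\}$. Turn each policy into one that puts its action in the first position and $L-1$ fixed dummy items in the others. Let the features be the bandit rewards, with zero for the dummy items. Set $w^\star=De_1$ and $\xi=0$. The feedback is then equivalent to that of the bandit problem, and the regret is multiplied by $D$.

**Part 2.** Use a single context. Give each position two items of its own, with constant features $0$ and $1$, and let $\Pi$ consist of the $2^L$ resulting rankings. Draw $w^\star$ uniformly from $\{-h,h\}^L$, where $h=1/(7\sqrt T)$. Then $\|w^\star\|_1\le D$. Let the noise have density $f(\xi)=\frac32(1-|\xi|)^2$ on $[-1,1]$.

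The derivative of $\sqrt f$ has squared integral $3$, so for every shift $c$,
$$\int\Big(\sqrt{f(\xi)}-\sqrt{f(\xi-c)}\Big)^2\,\mathrm d\xi\le3c^2 .$$

Flipping one sign of $w^\star$ leaves the features unchanged and shifts the mean reward of any ranking by at most $2h$. Given any history and ranking, the two reward distributions therefore have Hellinger affinity at least $1-6h^2$. Integrating out the rounds from last to first, the two distributions of the whole interaction have affinity at least $(1-6h^2)^T\ge1-6h^2T$. Their total variation distance is at most $\sqrt{12h^2T}<1/2$.

Hence, averaged over $w^\star$, the learner displays the worse item in any given position and round with probability at least $1/4$. Each such choice costs $h$. The expected regret is at least $LTh/4=L\sqrt T/28$ on average over $w^\star$, and therefore for some $w^\star$. ∎
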